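# One Surplus Observation Suffices for Iterative Updating of Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a cheap forward map replaces an expensive one in a Bayesian inverse problem, the model error can be treated as noise whose distribution is re-estimated from each new posterior. Calvetti, Dunlop, Somersalo and Stuart observed numerically that this iteration moves towards the true parameter, and asked how it could be used to estimate the true posterior. We treat both matters in the small noise limit, for nonlinear problems with $d$ unknowns and $J>d$ observations, with no bound on the size of the model error.

For almost every approximate model, each iteration removes exactly $J-d$ dimensions of uncertainty until none remain. At noise level $\sigma$, the Kullback–Leibler divergence between the true posterior and the $\ell$th iterate is $\max\{d-\ell(J-d),0\}\log(1/\sigma)+O(1)$, uniformly in $\ell$. All iterates with $\ell>d/(J-d)$, and their limit, concentrate on the truth at the optimal rate and satisfy a Bernstein–von Mises theorem. Averaging along the iteration recovers the true posterior asymptotically. When $J=d$, recovery fails for an open set of approximate models, but one fictitious observation restores it.

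## 1. Introduction

An inaccurate forward model does the most harm when the data are good. As the noise decreases, a posterior built on such a model typically becomes certain of a wrong answer. A statistical treatment of model error should therefore be tested with the error held fixed and the noise tending to zero. Three questions arise for an iterative treatment:

1. Does it find the parameter that generated the data?
2. How many iterations does it need, and how accurate must the cheap model be?
3. Can the posterior of the accurate model be recovered from it?

This article answers them for smooth finite-dimensional problems. Generically, the answers depend only on the numbers of unknowns and observations.

### 1.1 Background

Let $b=F(u)+\varepsilon$, let $f$ approximate $F$, and put $M=F-f$. The approximation error approach [3, 12] treats $M(u)$ as independent noise, with distribution obtained by pushing the prior $\mu_0$ forward under $M$. Building on [6], Calvetti, Dunlop, Somersalo and Stuart [5] repeat this step with the current posterior in place of the prior:

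$$\mu_{\ell+1}(du)\propto\mu_0(du)\int\pi_{\rm noise}\big(b-f(u)-M(z)\big)\,\mu_\ell(dz).\tag{1.1}$$

They prove geometric convergence for linear Gaussian problems with small model error, and they analyze particle approximations. Their evidence that the iterates approach the truth is numerical. They note that the limit differs from the true posterior, and leave its recovery open.

Convergence theorems for approximate posteriors usually let the model error vanish [15, 21]. The recent contraction theorem of Seizilles and Siebel [19] likewise requires it to decay as the data accumulate. For a fixed approximate model, Schneider and Helin [18] choose a Gaussian error distribution by minimizing the expected Kullback–Leibler divergence from the true posterior. Cui, Fox and O'Sullivan [8] remove the bias by an acceptance step that uses $F$. Arjas, Sillanpää and Hauptmann [2] give convergence conditions for a deterministic relative of (1.1), a form of defect correction [20]. We know of no earlier consistency theorem for (1.1) with a fixed nonlinear model error.

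Our explanation of the iteration is a dimension count. Without noise, a step of (1.1) can lead from $z$ to $u$ only if $f(u)+M(z)=b$. These are $J$ equations in $d$ new unknowns, so each step imposes $J-d$ conditions on the starting point. The truth satisfies them indefinitely, and other starting points should eventually be eliminated.

This type of count comes from generic observability and delay embedding [1, 22]. Our meaning of "almost every" follows Sauer, Yorke and Casdagli [16]. The reduction from $2d+1$ to $d+1$ measurements has a counterpart in the probabilistic Takens theorem [4]. Those results concern observations of a given dynamical system and do not cover the overdetermined relation that arises here.

### 1.2 Our Contribution

- For every smooth accurate model, almost every identifiable truth and almost every approximate model, we determine the information gained at each iteration to leading order.
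- We prove that the truth is recovered at the optimal rate after $\lfloor d/(J-d)\rfloor+1$ iterations, uniformly over all later ones. A single step generically fails when $d<J<2d$, whereas the iteration needs only $J=d+1$.
- We recover the true posterior asymptotically from the mean and covariance of an average along the iteration.
- For affine approximate models, we show that an annealed particle version retains the optimal rate.
- We show that the condition $J>d$ cannot be dropped, and that for $J=d$ it can be arranged without collecting more data.

### 1.3 Outline

Section 2 states the main results. Section 3 treats the linear Gaussian problem obtained by linearizing at the truth. Section 4 proves the main results and studies particles. Section 5 gives an explicit example and examines the case without surplus observations. Section 6 concludes.

## 2. Problem Formulation

Subsection 2.1 fixes the setting. Subsection 2.2 introduces the sequences that survive the iteration in the absence of noise, and Subsection 2.3 states the theorems.

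### 2.1 The Models and the Iteration

The following assumptions hold throughout.

**Assumptions 2.1.**

(i) The maps $F,f:\mathbb R^d\to\mathbb R^J$ are $C^\infty$.

(ii) The prior $\mu_0$ has a continuous density $\pi_0$ with compact support $X$.

(iii) The noise model is $\mathcal N(0,\sigma^2\mathsf I)$, and $b=F(u^\dagger)+\sigma\xi$ with $\pi_0(u^\dagger)>0$.

The vector $\xi\in\mathbb R^J$ is arbitrary and stays fixed as $\sigma\to0$, so the results hold for every realization of the noise. Other noise covariances reduce to this one by a linear change of the data. Except where stated otherwise, $J>d$.

We write (1.1) as $\mu_{\ell+1}=\Psi_\sigma\mu_\ell$. The true posterior is

$$\mu_{\rm post}(du)\propto\exp\big(-|b-F(u)|^2/2\sigma^2\big)\,\mu_0(du).$$

The norm $\|\cdot\|_{\rm TV}$ is the $L^1$ distance between densities, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure.

We use **Jentzsch's theorem** in the following form [17, Theorems V.5.2 and V.6.6]. Let $T$ be a compact integral operator with strictly positive kernel on $L^1$ of a $\sigma$-finite measure. Then its spectral radius is a positive, algebraically simple eigenvalue, and the rest of the spectrum lies in a smaller disc. The associated spectral projection maps nonzero nonnegative functions to almost everywhere positive functions.

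At fixed $\sigma$, the kernel in (1.1) is continuous and positive on $X\times X$. Jentzsch's theorem on $L^1(\mu_0)$ therefore shows that $\mu_\ell$ converges in total variation to a fixed point $\mu_\infty$. Our task is to locate these measures.

### 2.2 Chains

For $\mathbf u=(u_0,\dots,u_\ell)$, define

$$r(z,u)=f(u)+M(z)-F(u^\dagger),\qquad \Phi_\ell(\mathbf u)=\big(r(u_{k-1},u_k)\big)_{k=1}^\ell\in\mathbb R^{\ell J}.$$

Let $\boldsymbol\xi=(\xi,\dots,\xi)$. By induction, $\mu_\ell$ is the distribution of $u_\ell$ under

$$\mathbb P_\ell(d\mathbf u)\propto\exp\Big(-\tfrac12\big|\boldsymbol\xi-\sigma^{-1}\Phi_\ell(\mathbf u)\big|^2\Big)\prod_{k=0}^\ell\mu_0(du_k).\tag{2.1}$$

A *chain of length $\ell$* is an element of $\Sigma_\ell=\{\mathbf u\in X^{\ell+1}:\Phi_\ell(\mathbf u)=0\}$. The constant sequence $\mathbf u^\dagger=(u^\dagger,\dots,u^\dagger)$ is always a chain. Set

$$d_\ell=\max\{d-\ell(J-d),0\},\qquad d_\infty=0,\qquad n=\Big\lfloor\frac d{J-d}\Big\rfloor+1.$$

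Thus $n\le d+1$ is the first length at which there are more equations than unknowns. For $\ell<n$ we have $d_\ell=(\ell+1)d-\ell J$.

**Definition 2.2.** The point $u^\dagger$ is *identifiable for $F$* if $DF(u^\dagger)$ is injective and $F(u)\ne F(u^\dagger)$ for all other $u\in X$. The pair $(F,f)$ is *transversal at $u^\dagger$* if:

(T1) $\Sigma_n=\{\mathbf u^\dagger\}$, and $D\Phi_n(\mathbf u^\dagger)$ is injective;

(T2) for $1\le\ell<n$, the derivative $D\Phi_\ell$ is surjective at every point of $\Sigma_\ell$.

Identifiability is the usual condition under which the true posterior concentrates at rate $\sigma$. It follows from Lipschitz stability. This is known, for example, in electrical impedance tomography with piecewise constant conductivities on a fixed partition and sufficiently many electrodes [10].

### 2.3 Main Results

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^J$ of degree at most $n$, with Lebesgue measure. Any larger degree would also do. The first theorem says that transversality is typical.

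**Theorem 2.3.** *Let $F$ and $f$ be arbitrary smooth maps.*

*(i) For $\mu_0$-almost every $u^\dagger$ that is identifiable for $F$, the pair $(F,f+g)$ is transversal at $u^\dagger$ for almost every $g\in\mathcal P$.*

*(ii) Let $u^\dagger$ be identifiable for $f$. Let $\omega=1$, or let $\omega(u)=|u-u_\circ|^2$ with $u_\circ\ne u^\dagger$. Then $(F+\omega g,f)$ is transversal at $u^\dagger$ for almost every $g\in\mathcal P$.*

Part (i) leaves the inverse problem unchanged. It says that any approximate model becomes transversal after an arbitrarily small random perturbation. Part (ii) covers every injective affine $f$. With the second choice of $\omega$, the perturbation preserves the property that $f$ is the linearization of the accurate model at $u_\circ$.

The second theorem describes the iteration.

**Theorem 2.4.** *Let $(F,f)$ be transversal at $u^\dagger$, and let $\sigma\to0$.*

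*(a) Uniformly in $0\le\ell\le\infty$,*

$$D_{\rm KL}(\mu_{\rm post}\,\|\,\mu_\ell)=d_\ell\log(1/\sigma)+O(1).$$

*(b) For $1\le\ell<n$, the measure $\mu_\ell$ has a weak limit whose support has positive and finite $\mathcal H^{d_\ell}$ measure. If $d_\ell>0$, this limit gives no mass to $u^\dagger$.*

*(c) There are vectors $m_\ell$ and positive definite matrices $\mathsf C_\ell$, independent of $\sigma$ and of the prior, such that*

$$\sup_{n\le\ell\le\infty}\big\|\mu_\ell-\mathcal N(u^\dagger+\sigma m_\ell,\sigma^2\mathsf C_\ell)\big\|_{\rm TV}\to0.$$

*Moreover, there are $C,\sigma_0>0$ and $\rho<1$ such that, for all $\sigma\le\sigma_0$ and $n\le\ell\le\infty$,*

$$\int|u-u^\dagger|^2\,\mu_\ell(du)\le C\sigma^2,\qquad\|\mu_\ell-\mu_\infty\|_{\rm TV}\le C\rho^\ell.$$

*(d) Let $\bar u=(u_0+\dots+u_\ell)/(\ell+1)$, with moments taken under $\mathbb P_\ell$. There is a constant $C$ such that, for $n\le\ell<\infty$,*

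$$\limsup_{\sigma\to0}\big\|\mu_{\rm post}-\mathcal N\big(\mathbb E\bar u,(\ell+1)\operatorname{Cov}\bar u\big)\big\|_{\rm TV}\le C/\ell.$$

The divergence in (a) is the one that governs the sample size needed to correct $\mu_\ell$ to $\mu_{\rm post}$ by importance sampling [7].

Identifiability forces $J\ge d$. The remaining case $J=d$ reduces to the one above.

**Corollary 2.5.** *Let $J=d$. Run the iteration in $\mathbb R^{d+1}$ with data $(b,0)$, accurate model $(F,0)$ and approximate model $(f,0)+g$. For almost every identifiable $u^\dagger$ and almost every $g\in\mathcal P$, Theorem 2.4 holds with $n=d+1$, $d_\ell=\max\{d-\ell,0\}$, and the posterior of the original problem.*

*Proof.* Appending zeros changes neither identifiability nor $\mu_{\rm post}$. Apply Theorems 2.3(i) and 2.4 with noise vector $(\xi,0)$. ∎

## 3. The Linear Gaussian Case

Write $\mathsf A=Df(u^\dagger)$, $\mathsf M=DM(u^\dagger)$ and $\mathsf A_\star=\mathsf A+\mathsf M$. The derivative $D\Phi_\ell(\mathbf u^\dagger)$ is the map

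$$\mathsf L_\ell(\mathsf A,\mathsf M)\,\mathbf x=(\mathsf Ax_k+\mathsf Mx_{k-1})_{k=1}^\ell.$$

Subsection 3.1 finds its generic rank. Subsection 3.2 studies the Gaussian measures that it defines.

### 3.1 The Generic Rank

**Lemma 3.1.** *Let $\mathsf W\in\mathbb R^{J\times d}$ be injective. For almost every $\mathsf V\in\mathbb R^{J\times d}$, both $\mathsf L_\ell(\mathsf V,\mathsf W-\mathsf V)$ and $\mathsf L_\ell(\mathsf W,\mathsf V)$ have full rank for every $\ell\ge1$.*

*Proof.* Put $s=J-d$, and define $\mathsf A_0x=(x,0)$ and $\mathsf M_0x=(0,x)$, each with $s$ zeros. Extend the coordinates of $x_k\in\mathbb R^d$ by setting $x_k^i=0$ for $i\notin\{1,\dots,d\}$. The equation $\mathsf L_\ell(\mathsf A_0,\mathsf M_0)\mathbf x=0$ then reads $x_k^i=-x_{k-1}^{i-s}$ for all integers $i$. Equivalently,

$$x_k^{i+ks}=(-1)^kx_0^i,\qquad 0\le k\le\ell.$$

The free coordinates are the $x_0^i$ with $1\le i\le d-\ell s$. The kernel thus has dimension $d_\ell$, and the rank is $\min\{(\ell+1)d,\ell J\}$, which is full.

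Both $\mathsf A_0$ and $\mathsf A_0+\mathsf M_0$ are injective, since they preserve the first nonzero coordinate of $x$. Either can therefore be carried to $\mathsf W$ by left multiplication with an invertible matrix. Applying that matrix to both $\mathsf A_0$ and $\mathsf M_0$ preserves the rank of $\mathsf L_\ell$. Hence, in each family and for each $\ell$, some maximal minor is a nonzero polynomial in $\mathsf V$. Its zero set is null. ∎

### 3.2 Marginals and Averages

Suppose that $\mathsf L_n=\mathsf L_n(\mathsf A,\mathsf M)$ is injective. Testing on $(0,\dots,0,x)$ and on $(x,\dots,x)$ shows that $\mathsf A$ and $\mathsf A_\star$ are injective.

For $\ell\ge n$, apply the lower bound for $\mathsf L_n$ to each window of $n+1$ consecutive entries of $\mathbf x$, and sum. Every entry belongs to some window, and every component of $\mathsf L_\ell\mathbf x$ is counted at most $n$ times. This gives

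$$|\mathsf L_\ell\mathbf x|^2\ge c|\mathbf x|^2,\qquad\ell\ge n,\tag{3.1}$$

with $c>0$ independent of $\ell$.

Let $\gamma_\ell$ be the Gaussian measure with density proportional to $\exp(-\frac12|\boldsymbol\xi-\mathsf L_\ell\mathbf x|^2)$, and let $\mathcal N(m_\ell,\mathsf C_\ell)$ be its last marginal. Integrating out $x_\ell$ gives

$$\mathsf C_{\ell+1}^{-1}=\mathsf A^{\mathsf T}(\mathsf I+\mathsf M\mathsf C_\ell\mathsf M^{\mathsf T})^{-1}\mathsf A,\qquad m_{\ell+1}=\mathsf C_{\ell+1}\mathsf A^{\mathsf T}(\mathsf I+\mathsf M\mathsf C_\ell\mathsf M^{\mathsf T})^{-1}(\xi-\mathsf Mm_\ell).\tag{3.2}$$

This is the recursion of [5] with zero prior precision. Its convergence, for $\mathsf M$ of any size, is proved in Subsection 4.2.

The true posterior of the linearized problem is $\mathcal N(\mathsf G^{-1}\mathsf A_\star^{\mathsf T}\xi,\mathsf G^{-1})$, where $\mathsf G=\mathsf A_\star^{\mathsf T}\mathsf A_\star$. The next result extracts it from $\gamma_\ell$. The idea is related to the exactness of Gaussian means in loopy belief propagation [23] and to the recovery of covariances by linear response [24].

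**Proposition 3.2.** *Under $\gamma_\ell$, the average $\bar x$ of $x_0,\dots,x_\ell$ satisfies*

$$\mathbb E\bar x=\mathsf G^{-1}\mathsf A_\star^{\mathsf T}\xi+O(1/\ell),\qquad(\ell+1)\operatorname{Cov}\bar x=\mathsf G^{-1}+O(1/\ell).$$

*Proof.* Let $\mathsf H=\mathsf L_\ell^{\mathsf T}\mathsf L_\ell$, and define maps into $\mathbb R^{(\ell+1)d}$ by

$$\mathsf Ex=(x,\dots,x),\qquad\mathsf By=(\mathsf A^{\mathsf T}y,0,\dots,0,\mathsf M^{\mathsf T}y).$$

The operator norms of $\mathsf B$ and $\mathsf H^{-1}$ are bounded in $\ell$, the latter by (3.1). Direct calculation gives

$$\mathsf L_\ell^{\mathsf T}(y,\dots,y)=\mathsf E\mathsf A_\star^{\mathsf T}y-\mathsf By,\qquad\mathsf E^{\mathsf T}\mathsf B=\mathsf A_\star^{\mathsf T}.$$

Since $\mathsf L_\ell\mathsf Ex=(\mathsf A_\star x,\dots,\mathsf A_\star x)$, we obtain $\mathsf H\mathsf E=\mathsf E\mathsf G-\mathsf B\mathsf A_\star$. Therefore

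$$\mathsf H^{-1}\mathsf E=\mathsf E\mathsf G^{-1}+\mathsf H^{-1}\mathsf B\mathsf A_\star\mathsf G^{-1}.$$

Multiplying this identity on the left by $\mathsf B^{\mathsf T}$ and transposing shows that $\mathsf E^{\mathsf T}\mathsf H^{-1}\mathsf B=O(1)$. Multiplying it by $\mathsf E^{\mathsf T}$ then shows that

$$\mathsf E^{\mathsf T}\mathsf H^{-1}\mathsf E=(\ell+1)\mathsf G^{-1}+O(1).$$

Now $\bar x=\mathsf E^{\mathsf T}\mathbf x/(\ell+1)$, and $\gamma_\ell$ has mean $\mathsf H^{-1}(\mathsf E\mathsf A_\star^{\mathsf T}\xi-\mathsf B\xi)$ and covariance $\mathsf H^{-1}$. Both claims follow. ∎

## 4. The General Case

Subsection 4.1 proves Theorem 2.3. Subsections 4.2 and 4.3 treat the iterates with $\ell\ge n$ and $\ell<n$, respectively. Subsection 4.4 compares them with the true posterior, and Subsection 4.5 considers particles.

### 4.1 Transversality Is Typical

We use the following case of the parametric transversality theorem [9, Chapter 2]. Let $S$ be a smooth manifold, and let $H:S\times\mathcal P\to\mathbb R^k$ be smooth, with $H(s,\cdot)$ affine and surjective for each $s$. Then zero is a regular value of $H(\cdot,g)$ for almost every $g$. If $\dim S<k$, this means that $H(\cdot,g)$ has no zeros.

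Closed chains need separate treatment in case (i). The approximate model cancels when their equations are summed, so perturbing it cannot move those equations independently.

*Proof of Theorem 2.3.* The perturbation adds to $r(z,u)$ the term

$$g(u)-g(z)\ \text{ in case (i)},\qquad(\omega g)(z)-(\omega g)(u^\dagger)\ \text{ in case (ii)}.$$

By Lagrange interpolation, the values of $g\in\mathcal P$ at any $n+1$ distinct points can be prescribed. Since $\omega$ has at most one zero, the values of $\omega g$ at such points can be prescribed up to a common additive constant. These facts give the surjectivity needed in Steps 1–3.

*Step 0: the exceptional truths in case (i).* For each coordinate projection $\mathsf P:\mathbb R^J\to\mathbb R^d$ and each $2\le j\le n$, consider the map

$$(z_1,\dots,z_j)\mapsto\frac1j\sum_{k=1}^j\mathsf PF(z_k).$$

Its critical values form a null set by Sard's theorem. Within the open set where $D(\mathsf PF)$ is invertible, the preimage of this null set under $\mathsf PF$ is null. We discard these finitely many preimages.

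For any remaining identifiable $u^\dagger$, choose $\mathsf P$ with $D(\mathsf PF)(u^\dagger)$ invertible. Then

$$S_j=\Big\{(z_1,\dots,z_j)\text{ distinct}:\ \sum_k\mathsf PF(z_k)=j\,\mathsf PF(u^\dagger)\Big\}$$

is empty or a manifold of dimension $(j-1)d$. It does not depend on $g$.

*Step 1: for almost every $g$, a chain containing $u^\dagger$ is constant.* The condition $r(z,u^\dagger)=0$ consists of $J>d$ equations in $z\ne u^\dagger$. It therefore has no solution for almost every $g$. In case (i) the same argument applies to $r(u^\dagger,u)=0$ with $u\ne u^\dagger$. In case (ii), $r(u^\dagger,u)=f(u)-f(u^\dagger)$ is nonzero on $X\setminus\{u^\dagger\}$ by hypothesis.

*Step 2: for almost every $g$, no other chain of length at most $n$ repeats a point.* Such a chain would contain distinct points $z_1,\dots,z_j\in X\setminus\{u^\dagger\}$, with $1\le j\le n$, satisfying

$$r(z_{k-1},z_k)=0\quad(1\le k\le j),\qquad z_0=z_j.\tag{4.1}$$

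In case (ii), these $jJ$ equations depend surjectively on $g$ and involve only $jd$ unknowns. They have no solution for almost every $g$.

In case (i), summing (4.1) gives $\sum_kF(z_k)=jF(u^\dagger)$. For $j=1$ this contradicts identifiability. For $j\ge2$ it places $(z_1,\dots,z_j)$ in $S_j$. The equations in (4.1) with $2\le k\le j$ depend surjectively on $g$, and their number is $(j-1)J>\dim S_j$. They have no solution in $S_j$ for almost every $g$.

*Step 3: chains of distinct points.* For $\ell\le n$, let $U_\ell$ be the open set of $(\ell+1)$-tuples of distinct points in $\mathbb R^d\setminus\{u^\dagger\}$. On $U_\ell$, the map $\Phi_\ell$ depends surjectively on $g$. Hence zero is a regular value of $\Phi_\ell|_{U_\ell}$ for almost every $g$. Since $(n+1)d<nJ$, there are then no zeros in $U_n$.

*Step 4: the constant chain.* The linear maps $g\mapsto Dg(u^\dagger)$ and $g\mapsto D(\omega g)(u^\dagger)$ are onto $\mathbb R^{J\times d}$. Apply Lemma 3.1 with $\mathsf W=DF(u^\dagger)$ in case (i) and $\mathsf W=Df(u^\dagger)$ in case (ii). For almost every $g$, each $D\Phi_\ell(\mathbf u^\dagger)$ has full rank.

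Steps 1 and 2 give $\Sigma_\ell\subset U_\ell\cup\{\mathbf u^\dagger\}$ for $\ell\le n$. Steps 3 and 4 now give (T1) and (T2). ∎

### 4.2 Concentration after $n$ Iterations

For the rest of Section 4, the pair $(F,f)$ is transversal at $u^\dagger$. There is $c>0$ such that

$$|\Phi_\ell(\mathbf u)|^2\ge c\,|\mathbf u-\mathbf u^\dagger|^2,\qquad\mathbf u\in X^{\ell+1},\quad\ell\ge n.\tag{4.2}$$

For $\ell=n$, this follows near $\mathbf u^\dagger$ from injectivity of the derivative. Away from $\mathbf u^\dagger$ it follows from compactness and the absence of other zeros. The window argument used for (3.1) extends it to $\ell>n$.

For later use, we let $\theta=(\sigma,\xi)$ vary with $|\xi|\le\Xi$, where $\Xi$ is fixed. Positive constants $c,C$ may change from line to line, but they do not depend on $\theta$. We write $B_R$ for the ball of radius $R$ about the origin.

In the variable $x=(u-u^\dagger)/\sigma$, define

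$$a(y)=\frac{\pi_0(u^\dagger+\sigma y)}{\pi_0(u^\dagger)},\qquad q(x,y)=\mathbf 1_{\{a(x)>0\}}\,a(y)\exp\Big(-\tfrac12\big|\xi-\sigma^{-1}r(u^\dagger+\sigma x,u^\dagger+\sigma y)\big|^2\Big).$$

At $\sigma=0$, set $a=1$ and $q(x,y)=\exp(-\frac12|\xi-\mathsf Mx-\mathsf Ay|^2)$. As $\theta\to(0,\xi_0)$, both $a$ and $q$ converge locally uniformly to their values at $(0,\xi_0)$. We take $\sigma$ small enough that $a\ge\frac12$ on $B_1$.

Put $W_\ell(\mathbf x)=\prod_{k=1}^\ell q(x_{k-1},x_k)$. By (2.1), the rescaled density of $\mu_\ell$ is

$$p_\ell(x_\ell)=\frac1{Z_\ell}\int a(x_0)W_\ell(\mathbf x)\,dx_0\cdots dx_{\ell-1},\tag{4.3}$$

where $Z_\ell$ is the normalizing constant. From (4.2) and the inequality $|\xi-v|^2\ge\frac12|v|^2-|\xi|^2$, we obtain

$$W_\ell(\mathbf x)\le C_\ell\,a(x_\ell)\,e^{-c|\mathbf x|^2},\qquad\ell\ge n.\tag{4.4}$$

Since $f$ and $M$ are Lipschitz on $X$, we also have

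$$q(x,y)\ge c\,a(y)\,e^{-C(|x|^2+|y|^2)}\qquad\text{whenever }a(x)>0.\tag{4.5}$$

Both bounds hold at $\sigma=0$. There, for $\ell\ge n$, formula (4.3) gives the density of $\mathcal N(m_\ell,\mathsf C_\ell)$.

To control all $\ell$ at once, we study $n$ steps together. Define an operator on $L^1(\mathbb R^d)$ by

$$(T_\theta p)(x_n)=\int p(x_0)W_n(\mathbf x)\,dx_0\cdots dx_{n-1}.$$

Then $p_{\ell+n}=T_\theta p_\ell/\|T_\theta p_\ell\|_1$.

**Lemma 4.1.** *There are $\sigma_0,c,C>0$ and $\rho<1$ with the following property. For each $\theta$ with $0\le\sigma\le\sigma_0$ and $|\xi|\le\Xi$, there is a probability density $p_\infty$ with $T_\theta p_\infty=\lambda_\theta p_\infty$ and $\lambda_\theta\ge c$. Every probability density $p\ge\kappa\mathbf 1_{B_1}$, with $\kappa>0$, satisfies*

$$\Big\|\frac{T_\theta^jp}{\|T_\theta^jp\|_1}-p_\infty\Big\|_1\le\frac C\kappa\,\rho^j,\qquad j\ge0.$$

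*Proof.* Let $k_\theta(x,y)$ be the kernel of $T_\theta$, and fix $\theta_0=(0,\xi_0)$. The bound (4.4) and the locally uniform convergence of $q$ give

$$\|T_\theta-T_{\theta_0}\|\le\sup_x\int|k_\theta(x,y)-k_{\theta_0}(x,y)|\,dy\to0\qquad\text{as }\theta\to\theta_0.$$

By (4.4), the map $x\mapsto k_{\theta_0}(x,\cdot)\in L^1$ is continuous and vanishes at infinity, so its range is relatively compact. The operator $T_{\theta_0}$ maps the unit ball into the closed absolutely convex hull of this range, and is therefore compact. Its kernel is strictly positive.

Jentzsch's theorem gives a simple eigenvalue $\lambda_{\theta_0}>0$, with the rest of the spectrum inside a circle $|\zeta|=\lambda'<\lambda_{\theta_0}$. Such a separation of the spectrum persists under perturbations of small norm [13, Section IV.3]. For $\theta$ near $\theta_0$ we therefore have

$$T_\theta^j=\lambda_\theta^j\Pi_\theta+\frac1{2\pi i}\oint_{|\zeta|=\lambda'}\zeta^j(\zeta-T_\theta)^{-1}\,d\zeta.$$

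Here the resolvent is uniformly bounded, $\Pi_\theta$ has rank one, and $(\lambda_\theta,\Pi_\theta)\to(\lambda_{\theta_0},\Pi_{\theta_0})$. The operator is real and has only one eigenvalue near $\lambda_{\theta_0}$, so $\lambda_\theta$ is real. Since $\Pi_{\theta_0}\mathbf 1_{B_1}\ne0$, in a neighborhood of $\theta_0$ we obtain

$$\lambda_\theta\ge c,\qquad\|\lambda_\theta^{-j}T_\theta^j-\Pi_\theta\|\le C\rho^j,\qquad\|\Pi_\theta\mathbf 1_{B_1}\|_1\ge c.$$

Finitely many such neighborhoods cover $\{0\}\times\{|\xi|\le\Xi\}$. This yields $\sigma_0$ and uniform constants.

As a limit of positive operators, $\Pi_\theta$ is positive. Its range is thus spanned by a probability density $p_\infty$, and $\|\Pi_\theta p\|_1\ge c\kappa$. To finish, apply

$$\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|w\|}$$

with $v=\lambda_\theta^{-j}T_\theta^jp$ and $w=\Pi_\theta p$. ∎

*Proof of Theorem 2.4(c).* For each fixed $\ell\ge n$, formulas (4.3)–(4.5) give

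$$c\,a(y)e^{-C|y|^2}\le p_\ell(y)\le C\,a(y)e^{-c|y|^2},\tag{4.6}$$

with constants that so far depend on $\ell$. For the lower bound, restrict the integration in (4.3) to $B_1^\ell$. We may therefore apply Lemma 4.1 to $p_n,\dots,p_{2n-1}$. After renaming $\rho$, it gives

$$\|p_\ell-p_\infty\|_1\le C\rho^\ell,\qquad\ell\ge n,\quad0\le\sigma\le\sigma_0.\tag{4.7}$$

This proves the geometric convergence and identifies $p_\infty$ as the rescaled density of $\mu_\infty$. At $\sigma=0$, the density $p_\infty$ is an $L^1$ limit of Gaussian densities. It is therefore the density of a nondegenerate Gaussian $\mathcal N(m_\infty,\mathsf C_\infty)$.

Fix $\xi$, and indicate $\sigma$ by a superscript. For fixed $\ell\ge n$, dominated convergence gives $p_\ell^\sigma\to p_\ell^0$ in $L^1$. By (4.7), for any $k\ge n$,

$$\sup_{k\le\ell\le\infty}\|p_\ell^\sigma-p_\ell^0\|_1\le\|p_k^\sigma-p_k^0\|_1+4C\rho^k.$$

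Letting $\sigma\to0$ and then $k\to\infty$ proves the uniform Gaussian approximation.

It remains to make (4.6) uniform in $\ell$. By (4.4), $p_\infty=\lambda_\theta^{-1}T_\theta p_\infty\le Ce^{-c|y|^2}$. We can thus fix $R\ge1$, and then reduce $\sigma_0$, so that

$$\int_{B_R}p_\infty\ge\tfrac78,\qquad a\ge\tfrac12\ \text{ on }B_{2R}.\tag{4.8}$$

By (4.7), there is $\ell_1\ge n$, independent of $\theta$, such that $\int_{B_R}p_\ell\ge\frac12$ for $\ell_1\le\ell\le\infty$. For these $\ell$, the bounds (4.4) and (4.5) show that $T_\theta p_\ell$ satisfies (4.6) with uniform constants. So does its normalization $p_{\ell+n}$. Only finitely many indices remain, so (4.6) holds uniformly for $n\le\ell\le\infty$. Its upper bound gives the second moment estimate. ∎

### 4.3 The First Iterations

*Proof of Theorem 2.4(b).* Fix $1\le\ell<n$, and put $w(\mathbf u)=\prod_k\pi_0(u_k)$. For every continuous $\phi$, we claim that

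$$(2\pi\sigma^2)^{-\ell J/2}\int\phi\,w\,e^{-|\Phi_\ell-\sigma\boldsymbol\xi|^2/2\sigma^2}\,d\mathbf u\ \longrightarrow\ \int_{\Sigma_\ell}\frac{\phi\,w}{\sqrt{\det(D\Phi_\ell D\Phi_\ell^{\mathsf T})}}\,d\mathcal H^{d_\ell}.\tag{4.9}$$

This is Laplace's method on a manifold of minima, as in [11]. By (T2), the components of $\Phi_\ell$ form part of a coordinate system near each point of the compact set $\Sigma_\ell$. In these coordinates the Gaussian factor is an approximate identity, and the coarea formula gives the stated weight. A finite partition of unity combines the local limits. On the remaining part of $X^{\ell+1}$, the function $|\Phi_\ell|$ is bounded below and the contribution is exponentially small.

For $\phi=1$ the limit is positive, because $w>0$ near $\mathbf u^\dagger$. Hence $\mathbb P_\ell$ converges weakly to the normalized measure on the right of (4.9), and $\mu_\ell$ converges to its last marginal. The set $\Sigma_\ell$ is a compact subset of a $d_\ell$-dimensional manifold. The support of that marginal therefore has finite $\mathcal H^{d_\ell}$ measure.

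Next, extend $\mathbf u\in X^{\ell+1}$ by $n-\ell$ copies of $u^\dagger$. The only additional residual that can be nonzero is $r(u_\ell,u^\dagger)=M(u_\ell)-M(u^\dagger)$. Thus (4.2) gives

$$|\mathbf u-\mathbf u^\dagger|^2\le C\big(|\Phi_\ell(\mathbf u)|^2+|u_\ell-u^\dagger|^2\big).\tag{4.10}$$

On $\Sigma_\ell$ this becomes $|\mathbf u-\mathbf u^\dagger|\le C|u_\ell-u^\dagger|$. The projection $\mathbf u\mapsto u_\ell$ is therefore injective on the tangent space at $\mathbf u^\dagger$, and it embeds a neighborhood of $\mathbf u^\dagger$ in $\Sigma_\ell$. It follows that the support has positive $\mathcal H^{d_\ell}$ measure.

The same inequality shows that $\mathbf u^\dagger$ is the only chain ending at $u^\dagger$. When $d_\ell>0$, this single chain has no mass. ∎

### 4.4 Comparison with the True Posterior

Applying (4.2) to constant sequences gives $|F(u)-F(u^\dagger)|\ge c|u-u^\dagger|$ on $X$. Hence the rescaled density $p_{\rm post}$ of the true posterior satisfies (4.6). By dominated convergence, it tends in $L^1$ to the density of $\mathcal N(\mathsf G^{-1}\mathsf A_\star^{\mathsf T}\xi,\mathsf G^{-1})$.

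*Proof of Theorem 2.4(a).* Let $1\le\ell<n$. By (4.9) and a change of variables, $Z_\ell$ lies between two positive multiples of $\sigma^{\ell J-(\ell+1)d}=\sigma^{-d_\ell}$. We bound the integral in (4.3) below by (4.5) and above by (4.10). This gives

$$c\,\sigma^{d_\ell}a(y)e^{-C|y|^2}\le p_\ell(y)\le C\,\sigma^{d_\ell}a(y)e^{C|y|^2}.$$

These inequalities also hold for $\ell=0$, since $p_0=\sigma^d\pi_0(u^\dagger)a$. They hold uniformly for $n\le\ell\le\infty$ by (4.6). Consequently, for all $\ell$ and wherever $a(y)>0$,

$$\Big|\log\frac{p_{\rm post}(y)}{p_\ell(y)}-d_\ell\log\frac1\sigma\Big|\le C(1+|y|^2).$$

Integrating against $p_{\rm post}$, whose second moment is bounded, proves the claim. ∎

*Proof of Theorem 2.4(d).* Fix $\ell\ge n$. By (4.4) and dominated convergence, the mean and covariance of the rescaled measure $\mathbb P_\ell$ converge to those of $\gamma_\ell$. Total variation is unchanged by rescaling. The distance in (d) therefore tends to

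$$\big\|\mathcal N(\mathsf G^{-1}\mathsf A_\star^{\mathsf T}\xi,\mathsf G^{-1})-\mathcal N\big(\mathbb E\bar x,(\ell+1)\operatorname{Cov}\bar x\big)\big\|_{\rm TV},$$

with moments under $\gamma_\ell$. In total variation, a nondegenerate Gaussian is a locally Lipschitz function of its mean and covariance. Proposition 3.2 thus bounds this distance by $C/\ell$. ∎

### 4.5 Particle Approximation

Let $S^N\nu$ be the empirical measure of $N$ independent draws from $\nu$. The particle update $S^N\Psi_\sigma$, analyzed in [5, Section 4.2], requires $N$ evaluations of $F$. We combine it with annealing of the assumed noise level, keeping the data $b$ fixed.

**Algorithm.** Fix integers $t,N\ge1$. For $\sigma\le\sigma_0$, let $K$ be the integer with $\sigma_0/2<2^K\sigma\le\sigma_0$.

1. Start from $S^N\mu_0$.
2. For $s=2^K\sigma,\,2^{K-1}\sigma,\dots,\sigma$ in turn, apply $S^N\Psi_s$ a total of $t$ times.

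**Proposition 4.2.** *Suppose in addition that $f$ is affine. There are $t,R,c,C$, independent of $\sigma$ and $N$, with the following property. With probability at least $1-C(K+1)e^{-cN}$, at least half of the final particles lie within $R\sigma$ of $u^\dagger$.*

For a fixed failure probability, $O(\log(1/\sigma)\log\log(1/\sigma))$ evaluations of $F$ therefore suffice.

*Proof.* At level $s$, use the notation of Subsection 4.2 with $\theta=(s,\sigma\xi/s)$ and $\Xi=|\xi|$. Put $Q\phi(x)=\int q(x,y)\phi(y)\,dy$. Since $f$ is affine and $\mathsf A$ is injective, $Q1\le C_1$ for some constant $C_1\ge1$.

Take $R$ from (4.8). Choose $\kappa\in(0,\frac12]$ such that the ball of radius $R\sigma_0$ about $u^\dagger$ has prior mass at least $2\kappa$. Call a probability measure $\nu$ *good at level $s$* if $\nu(B_{2R})\ge\kappa$ in the rescaled variable. By Hoeffding's inequality, the initial sample is good with probability at least $1-e^{-cN}$.

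If $\nu$ is good, then (4.4), (4.5) and (4.8) bound the rescaled density of $\Psi_s^n\nu$ below on $B_1$ by a positive constant. Lemma 4.1 then provides a multiple $t$ of $n$, independent of $s$ and $\nu$, such that

$$\nu(Q^t\mathbf 1_{B_R})\ge\tfrac34\,\nu(Q^t1).$$

Let $\nu_0=\nu,\nu_1,\dots,\nu_t$ be the particle measures at this level. For $\phi\in\{1,\mathbf 1_{B_R}\}$, put $Y_j^\phi=\nu_j(Q^{t-j}\phi)$. By (4.5), $Y_0^\phi\ge c$. Given $\nu_{j-1}$, the variable $Y_j^\phi$ is an average of $N$ independent variables in $[0,C_1^t]$, with mean

$$Y_{j-1}^\phi/\nu_{j-1}(Q1)\ge Y_{j-1}^\phi/C_1.$$

Choose $\eta\in(0,1)$ with $\big(\frac{1-\eta}{1+\eta}\big)^t\ge\frac23$. While all earlier relative sampling errors are at most $\eta$, these conditional means are at least $c((1-\eta)/C_1)^t$. Hoeffding's inequality and induction on $j$ show that all $2t$ relative errors are at most $\eta$, except with probability $4te^{-cN}$.

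On that event the factors $\nu_{j-1}(Q1)$ cancel in the ratio, and

$$\nu_t(B_R)=Y_t^{\mathbf 1_{B_R}}/Y_t^1\ge\tfrac23\cdot\tfrac34=\tfrac12.$$

In particular, $\nu_t$ is good at level $s/2$. A union bound over the levels completes the proof. ∎

**Remark 4.3.** For an empirical measure $\nu$, the measure $\Psi_s\nu$ is a mixture whose components have unequal masses. Drawing the components with equal probabilities, as in the sampler written out in Section 4.3 of the arXiv version of [5], gives a different iteration. For affine $f$ it ignores the part of the residual orthogonal to the range of $\mathsf A$, and our results do not apply to it.

## 5. Illustrations

We first follow the iteration in an explicit problem. We then show that the surplus observation is needed.

### 5.1 A Linearized Model Far from Its Base Point

Let $d=1$, $J=2$ and $u^\dagger=1$, with $\pi_0>0$ on $[-1,3]$. Take

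$$F(u)=(u+u^3,\,u^2),\qquad f(u)=(u,0),$$

so that $f$ is the linearization of $F$ at zero. The posterior that ignores model error concentrates at the wrong value $u=2$. Deterministic correction by least squares is the map $z\mapsto2-z^3$, for which the truth is a repelling fixed point.

The chain equations are $z^2=1$ and $u=2-z^3$. Hence

$$\Sigma_1=\{(1,1),(-1,3)\},\qquad\Sigma_2=\{(1,1,1)\}.$$

We have $|\det D\Phi_1|=2$ on $\Sigma_1$. Also $\mathsf A=(1,0)^{\mathsf T}$ and $\mathsf M=(3,2)^{\mathsf T}$, so $\mathsf L_2$ is injective. The pair is thus transversal, with $n=2$.

By (4.9), $\mu_1$ tends to a measure on $\{1,3\}$ with weights proportional to $\pi_0(1)^2$ and $\pi_0(-1)\pi_0(3)$. False atoms can therefore remain when $d_\ell=0$ and $\ell<n$. The second iteration removes the false atom, and all later iterates concentrate at the truth.

Recursion (3.2) becomes $\mathsf C_{\ell+1}^{-1}=1-9/(13+\mathsf C_\ell^{-1})$, which gives $\mathsf C_\infty=(3+\sqrt{10})/2$. The true posterior has rescaled limiting variance $1/20$. Thus the term $O(1)$ in Theorem 2.4(a) need not vanish, even for $\ell=\infty$. The averaging in Theorem 2.4(d) recovers the value $1/20$.

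### 5.2 No Surplus Observations

**Proposition 5.1.** *Let $J\le d$ and let $Df(u^\dagger)$ be surjective. Suppose that the distribution of $M(u)$ under the prior has a Lebesgue density bounded by $\Lambda$.*

*(i) For each finite $\ell$, the density $d\mu_\ell/d\mu_0$ stays uniformly bounded as $\sigma\to0$.*

*(ii) If $J=d$, every weak limit point $\nu$ of $\mu_\infty$ satisfies*

$$\nu(\{u^\dagger\})\le\frac{\Lambda\,|\det Df(u^\dagger)|}{\pi_0(u^\dagger)}.$$

*Proof.* Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathsf I)$, and define

$$\mathcal Kh(u)=\int\varphi_\sigma\big(b-f(u)-M(z)\big)h(z)\,\mu_0(dz).$$

The hypothesis gives $\|\mathcal Kh\|_\infty\le\Lambda\|h\|_\infty$.

For (i), we have $d\mu_\ell/d\mu_0=\mathcal K^\ell1/\mu_0(\mathcal K^\ell1)$, and the numerator is at most $\Lambda^\ell$. Surjectivity of $Df(u^\dagger)$ implies that of $D\Phi_\ell(\mathbf u^\dagger)$. The argument for (4.9), applied near $\mathbf u^\dagger$, then bounds the denominator away from zero.

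For (ii), the density $h=d\mu_\infty/d\mu_0$ is bounded at each fixed $\sigma$ and satisfies $\mathcal Kh=\lambda h$. Hence $\lambda\le\Lambda$. Integrating against $\mu_0$ gives

$$\lambda=\int v_\sigma\,d\mu_\infty,\qquad v_\sigma(z)=\int\varphi_\sigma\big(b-M(z)-f(u)\big)\,\mu_0(du).$$

Restrict the last integral to a neighborhood of $u^\dagger$ on which $f$ is a diffeomorphism. A change of variables gives

$$\liminf_{\sigma\to0,\ z\to u^\dagger}v_\sigma(z)\ge v^\dagger:=\frac{\pi_0(u^\dagger)}{|\det Df(u^\dagger)|}.$$

For each $\epsilon\in(0,v^\dagger)$ there is therefore an open set $V\ni u^\dagger$ with $(v^\dagger-\epsilon)\mu_\infty(V)\le\Lambda$ for all small $\sigma$. The portmanteau theorem gives $\nu(\{u^\dagger\})\le\Lambda/(v^\dagger-\epsilon)$, and we let $\epsilon\to0$. ∎

For example, let $J=d$ and let $F$ be a smooth embedding of a closed ball containing $X$. If $f$ is small in $C^1$ on this ball, then $M$ is uniformly bi-Lipschitz there. So $\Lambda$ stays bounded while $\det Df(u^\dagger)$ is small. For a nonempty $C^1$-open set of approximate models, neither a fixed iterate nor the limit concentrates at the truth, although the true posterior does. Corollary 2.5 repairs this failure.

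## 6. Conclusions

With surplus observations, iterative updating of model error recovers the truth by elimination. Each step tests a candidate against $J-d$ further equations, and generically only the truth passes $n$ steps. The approximate model need not be accurate, and the associated defect correction need not be stable. After $n$ steps the nonlinear iteration follows the Gaussian recursion of [5], uniformly in the number of iterations. Its limit generally differs from the true posterior, but averages along the iteration recover that posterior as the noise vanishes.

These results are asymptotic, and their constants depend on the models and the prior and may be large. Transversality is guaranteed after a random perturbation, while for a specified unperturbed pair it must be checked. The experiments in [5] have more nodal unknowns than observations, so they lie outside the main theorems. It remains open whether a corresponding law holds for priors on function spaces, with $d$ replaced by an effective dimension that grows as the noise decreases.
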